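# An Elementary Consistency Proof for Crystallization Learning: The Exact Range of the Topological Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystallization learning estimates a conditional expectation by fitting a weighted linear model to the vertices of the Delaunay simplices within topological distance $L$ of a target point. The main theorem of Gu and Yin (2025) asserts mean squared consistency whenever $L\to\infty$. This statement is false as printed, so we prove a corrected one. If the feature density is bounded, and bounded away from zero near the target, then for $L\to\infty$ the estimator is consistent for all square-integrable regression functions continuous at the target if and only if $L=o(n^{1/d})$. Counterexamples show that none of the added conditions can be dropped. The proof rests on the Cauchy–Schwarz inequality and two counting lemmas. It needs no coupling, Taylor expansion or limit of the design matrix, and the estimator is not modified.

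**Keywords:** Consistency, Crystallization, Delaunay triangulation, Local linear regression, Nonparametric regression.

## 1. Introduction

Local regression methods are consistent when their neighborhoods are rich enough to average out the noise and small enough to avoid bias (Stone, 1977; Fan and Gijbels, 1996). Let $\mathbf x_1,\ldots,\mathbf x_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and let

$$y_i=\mu(\mathbf x_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where the errors are i.i.d., independent of the features, with mean zero and variance $\sigma^2<\infty$. To estimate $\mu(\mathbf z)$, Liu and Yin (2019) used the Delaunay simplex covering $\mathbf z$. Gu and Yin (2021, 2025) enlarged it by $L$ layers of adjacent simplices and called the method crystallization learning.

Theorem 3 of Gu and Yin (2025) states that $E\{\hat\mu(\mathbf z)-\mu(\mathbf z)\}^2\to0$ if $f$ is positive and bounded, $\mu$ is differentiable, and $L\to\infty$. Their argument has two main gaps. First, it applies to growing $L$ a localization result obtained for fixed $L$. Second, it asserts that the variance is asymptotic to $\sigma^2/C(d,L)$, where $C(d,L)\ge d^L$. This cannot hold in general, because the variance is at least $\sigma^2/n$. We know of no complete consistency proof for this estimator.

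This note does three things. (i) It shows that the printed theorem is false, so that no proof at the printed strength exists. (ii) It proves the same conclusion under three further conditions: $L=o(n^{1/d})$, $\int\mu^2f<\infty$, and a positive lower bound on $f$ near $\mathbf z$. The last is already used implicitly in Appendix C of Gu and Yin (2025). Differentiability is relaxed to continuity at $\mathbf z$, and $f$ may vanish away from $\mathbf z$. (iii) It shows that this range of $L$ is exact.

The simplification is in the method: a single scalar controls both bias and variance, and only an upper bound on it is needed. The proof is longer than the printed argument because it supplies the two missing steps.

The counting techniques are borrowed. Lemma 2 is a Peierls argument on a grid, of the kind used for random Voronoi and Delaunay tessellations by Pimentel and Rossignol (2008), Pimentel (2010), and Chenavier and Devillers (2016). Counting the simplices met by a segment is the subject of Bose and Devroye (2007). Bounding a quadratic form from below by showing that few points lie in a thin slab is the small-ball method (Koltchinskii and Mendelson, 2015; Mourtada, 2022). We prove every such estimate that we use.

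Section 2 recalls the estimator, Section 3 states the lemmas and the theorem, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Crystallization Learning

### 2.1 Neighbor Delaunay Simplices

Almost surely, $\mathbb X=\{\mathbf x_1,\ldots,\mathbf x_n\}$ has a unique Delaunay triangulation. This is the triangulation of the convex hull $\mathcal H(\mathbb X)$ in which the open circumscribed ball of each simplex contains no feature point (Delaunay, 1934). Two simplices are neighbors if they share a facet.

Fix $\mathbf z$ and let $\Omega=\{\mathbf z\in\mathcal H(\mathbb X)\}$. On $\Omega$, almost surely a unique simplex $\mathcal S(\mathbf z)$ contains $\mathbf z$. Let $\mathcal N_L(\mathbf z)$ consist of the simplices reached from $\mathcal S(\mathbf z)$ in at most $L$ moves between neighbors. Write $\mathbb V$ for their vertex set, $N=|\mathbb V|$, and $D_i$ for the number of these simplices having $\mathbf x_i$ as a vertex.

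### 2.2 The Weighted Least Squares Estimator

The estimator is $\hat\mu(\mathbf z)=\hat\alpha+\hat{\boldsymbol\beta}^{\mathsf T}\mathbf z$, where $(\hat\alpha,\hat{\boldsymbol\beta})$ minimizes $\sum_iw_i(y_i-\alpha-\boldsymbol\beta^{\mathsf T}\mathbf x_i)^2$ and

$$w_i=D_i\exp\Big(-\frac{\|\mathbf x_i-\mathbf z\|^2}{m}\Big),\qquad m=\frac1N\sum_{\mathbf x_i\in\mathbb V}\|\mathbf x_i-\mathbf z\|^2. \tag{2}$$

It is defined only on $\Omega$, so its risk is

$$R_n(\mathbf z)=E\big[\{\hat\mu(\mathbf z)-\mu(\mathbf z)\}^2\mid\Omega\big].$$

## 3. Asymptotic Theory

Assume that, for some $a,\delta>0$,

$$\sup f<\infty,\qquad f\ge a\ \text{ on the open ball }\mathcal B(\mathbf z,2\delta). \tag{3}$$

A bounded, positive, continuous density satisfies (3) at every $\mathbf z$. Throughout, $h=n^{-1/d}$ and $n$ is sufficiently large. The positive constants $c,C$ may change from line to line and depend only on $d,f,\mathbf z,a,\delta$.

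The scalar that controls the risk is the leverage $\Lambda$ of the target point, defined by

$$\frac1\Lambda=\min_{\boldsymbol\beta}\sum_iw_i\{1+\boldsymbol\beta^{\mathsf T}(\mathbf x_i-\mathbf z)\}^2. \tag{4}$$

Outside $\Omega$ we set $\Lambda=0$, $D_i=0$ and $\mathbb V=\varnothing$.

**Lemma 1** *On $\Omega$, we have $\hat\mu(\mathbf z)=\sum_i\ell_iy_i$, where the $\ell_i$ depend only on the features, vanish for $\mathbf x_i\notin\mathbb V$, and satisfy $\sum_i\ell_i=1$ and $\sum_i\ell_i\mathbf x_i=\mathbf z$. For all real $\phi_1,\ldots,\phi_n$,*

$$\sum_i\ell_i^2\le\Lambda\max_iD_i,\qquad\Big(\sum_i\ell_i\phi_i\Big)^2\le\Lambda\sum_iD_i\phi_i^2.$$

It therefore suffices to bound the degrees and the leverage. The next two lemmas do so.

**Lemma 2** *There is a constant $C_0$ such that the following hold for every $\|\mathbf u-\mathbf z\|\le\delta$. They also hold conditionally on one or two of the feature points, uniformly in their positions.*

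*(a) If $k\ge1$ and $C_0kh\le r\le\delta$, then with probability at least $1-e^{-cr/h}$, every connected union of at most $k$ Delaunay simplices that meets $\mathcal B(\mathbf u,h)$ lies in $\mathcal B(\mathbf u,r)$.*

*(b) The number $M(\mathbf u)$ of Delaunay simplices meeting $\mathcal B(\mathbf u,h)$ satisfies $EM(\mathbf u)^p\le C_p$ for every $p\ge1$.*

**Lemma 3** *Let $L\ge1$ and $K=\min(L,\delta/h)$. Then $E(\Lambda^2\mid\mathbf x_1)\le CK^{-2d}$ almost surely.*

**Theorem 1** *Assume (1) and (3), and let $L\to\infty$ as $n\to\infty$. Then $\mathbb P(\Omega)\to1$, and the following hold.*

*(a) If $L=o(n^{1/d})$, then $R_n(\mathbf z)\to0$ for every $\mu$ that is continuous at $\mathbf z$ and satisfies $\int\mu^2f<\infty$.*

*(b) Otherwise, $\limsup_nR_n(\mathbf z)\ge1/4$ for some smooth, compactly supported $\mu$.*

These results are proved in Appendices A–D.

## 4. Counterexamples

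Each case below satisfies the printed hypotheses of Theorem 3 of Gu and Yin (2025), and violates just one of our three added conditions. The proofs are in Appendix E.

**Proposition 1** *Let $\mathbf z=\mathbf 0$.*

*(a) If $d=1$, $f$ is standard normal, $\mu(x)=\cos x$ and $L=n$, then $\hat\mu(0)\to e^{-1/6}\ne\mu(0)$ in probability.*

*(b) If $d=1$, $f$ is standard normal and $\mu(x)=e^{x^2}$, then $R_n(0)=\infty$ for all $n\ge2$ and all $L$, in particular for $L=\lceil\log n\rceil$.*

*(c) If $d=2$, $\mu=0$ and $\sigma>0$, there are a bounded, everywhere positive density and a sequence $L\to\infty$ with $L=O(\log n)$ for which $R_n(\mathbf 0)\not\to0$.*

## 5. Conclusions

In crystallization learning, $Ln^{-1/d}$ plays the role of a bandwidth and $L^d$ that of the number of neighbors. The conditions $L\to\infty$ and $L^d/n\to0$ are thus the counterparts of the classical conditions for nearest neighbor regression. Our result concerns the deterministic estimator with a nonrandom $L$. We make no claim about the stochastic or hierarchical variants, or about cross-validated choices of $L$.

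## Appendix A. Proof of Lemma 1

In all the appendices we translate so that $\mathbf z=\mathbf 0$, and write $\mathcal B_r=\mathcal B(\mathbf 0,r)$. The symbols $\mathbb P_1$ and $E_1$ denote conditioning on $\mathbf x_1$.

Let $\mathbf v_i=(1,\mathbf x_i^{\mathsf T})^{\mathsf T}$, $\mathbf e=(1,0,\ldots,0)^{\mathsf T}$ and $\mathbf G=\sum_iw_i\mathbf v_i\mathbf v_i^{\mathsf T}$. This matrix is positive definite because $\mathbb V$ contains the vertices of a simplex. The normal equations give $\ell_i=w_i\mathbf e^{\mathsf T}\mathbf G^{-1}\mathbf v_i$. Hence $\sum_i\ell_i\mathbf v_i=\mathbf e$ and

$$\sum_{\mathbf x_i\in\mathbb V}\frac{\ell_i^2}{w_i}=\mathbf e^{\mathsf T}\mathbf G^{-1}\mathbf e=\Big(\min_{\mathbf v^{\mathsf T}\mathbf e=1}\mathbf v^{\mathsf T}\mathbf G\mathbf v\Big)^{-1}=\Lambda.$$

Since $w_i\le D_i$, the first inequality is immediate and the second follows from Cauchy–Schwarz. ∎

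## Appendix B. Proof of Lemma 2

(a) Tile $\mathbb R^d$ by closed cubes of side $\kappa h$ and diameter $\Delta=\sqrt d\,\kappa h$, with $\kappa\ge1$ chosen below. A ball of radius $2\Delta$ meets at most $\tau=\tau(d)$ cubes. Call a cube *empty* if its interior contains no feature point, and *bad* if it is within distance $\Delta$ of an empty cube.

Each Delaunay simplex meets at most $\tau$ cubes that are not bad. This is clear if its circumradius is less than $\Delta$. Otherwise each of its points lies in the closure of a ball of radius $\Delta$ inside the circumscribed ball. A cube containing the center of that smaller ball is empty, so the simplex meets only bad cubes.

Put $C_0=4\tau\sqrt d\,\kappa$ and $j=\lceil r/(2\Delta)\rceil$, so that $j\ge2\tau k$. A union violating (a) spans a distance of at least $r-h\ge r/2$. It therefore meets every cube of some path of $j$ distinct, successively touching cubes, the first of which meets $\mathcal B(\mathbf u,h)$. At least $j-\tau k\ge j/2$ of these cubes are bad. So among the at most $\tau j$ cubes within distance $\Delta$ of the path, at least $j/(2\tau)$ are empty.

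For large $n$ all these cubes lie in $\mathcal B_{2\delta}$, and at least $n/2$ feature points are unconditioned. A union bound over the path and the set of empty cubes bounds the failure probability by

$$\tau^j\,2^{\tau j}\exp\{-a\kappa^dj/(4\tau)\}.$$

For a sufficiently large constant $\kappa$, this is at most $e^{-j}\le e^{-cr/h}$.

(b) Let $Z_s$ count the feature points in $\mathcal B(\mathbf u,sh)$. It is at most $2$ plus a binomial variable of mean at most $Cs^d$, so $EZ_s^p\le C_ps^{dp}$ for $s\ge1$. Let $\rho$ be the least positive integer such that $\mathcal B(\mathbf u,\rho h)$ contains every simplex meeting $\mathcal B(\mathbf u,h)$. Then $M(\mathbf u)\le Z_\rho^{d+1}$. By (a) with $k=1$, we have $\mathbb P(\rho>s)\le Ce^{-cs}$ for integers $0\le s\le\delta/h$. Splitting on the value of $\rho$ and applying Cauchy–Schwarz gives

$$EM(\mathbf u)^p\le C_p\sum_{s\ge1}s^{d(d+1)p}e^{-cs}+Cn^{(d+1)p}e^{-c/h}\le C_p.\qquad∎$$

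## Appendix C. Proof of Lemma 3

The idea is that half of the vertices have weight at least $e^{-2}$, and they are too numerous to fit in a thin slab.

**Step 1: Weights.** Rank the points of $\mathbb V$ by increasing norm. If $\mathbf x_i$ has rank $j$, then $(N-j+1)\|\mathbf x_i\|^2\le Nm$, so

$$w_i\ge\exp\{-N/(N-j+1)\}\ge e^{-j}. \tag{5}$$

An affine function equal to $1$ at $\mathbf 0$ is at least $1$ at some vertex of $\mathcal S(\mathbf 0)$. By (4) and (5),

$$\Lambda\le\exp\{\text{largest rank of a vertex of }\mathcal S(\mathbf 0)\}\le e^N. \tag{6}$$

**Step 2: Distant points.** Let $F=\Omega\cap\{\mathcal S(\mathbf 0)\not\subset\mathcal B_\delta\}$. On $F$, the circumscribed ball of $\mathcal S(\mathbf 0)$ contains a ball of radius $\delta/2$ inside $\mathcal B_\delta$. Thus one of a fixed finite family of balls of radius $\delta/4$ in $\mathcal B_\delta$ contains no feature point. Hence $\mathbb P_1(F)\le Ce^{-c_0n}$ for some $c_0>0$.

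Fix $A\ge\delta$ with $e^4\,\mathbb P(\|\mathbf x_2\|\ge A)\le c_0/2$. Let $J$ count the feature points outside $\mathcal B_A$. Then $E_1e^{4J}\le e^{4+c_0n/2}$, and Cauchy–Schwarz gives

$$E_1(e^{2J}1_F)\le Ce^{-c_0n/4}. \tag{7}$$

**Step 3: Three likely events.** Put $\mathbb W=\mathbb V\cap\mathcal B_A$, $b=Kh\le\delta$, $q=10d+9$ and $k_0=q+2d(d+1)+1$. For $t$ at least a large constant $t_0$, let

$$\eta=t^{-2d-2},\qquad k=\big\lceil\max\{k_0,(K/t)^d/4\}\big\rceil.$$

We claim that for each statement below, the $\mathbb P_1$-probability that $\Omega$ occurs and the statement fails is at most $Ct^{-q}$:

- (i) $\mathbb W\subset\mathcal B_{tb}$;
- (ii) $\max(|\mathbb W|,1)\ge(K/t)^d$;
- (iii) every slab of half-width $2\eta tb$ contains fewer than $k$ feature points of $\mathcal B_{tb}$.

Statement (i) is automatic if $tb\ge A$. Otherwise $b<\delta$, so $b=Lh$. Each point of $\mathbb V$ is joined to $\mathbf 0$ by a chain of at most $L+1$ simplices. Lemma 2(a) with $r=\delta tb/A$ then bounds the probability by $e^{-ct}$.

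Statement (ii) is automatic if $t\ge K$. Otherwise put $s=b/\sqrt t\ge h$. The simplices meeting a segment in $\mathcal H(\mathbb X)$ are connected through shared facets. To see this, intersect a thin convex open neighborhood of the segment with the interior of the hull, and note that deleting faces of dimension at most $d-2$ cannot disconnect an open convex set.

Consequently, if $\Omega$ occurs and $\mathbf x_i\notin\mathbb V$, then more than $L$ simplices meet $[\mathbf 0,\mathbf x_i]$. For $\mathbf x_i\in\mathcal B_s$, this segment is covered by at most $2s/h\le2L/\sqrt t$ balls of radius $h$ centered on it. Lemma 2(b) with $p=2q$ and the inequalities of Minkowski and Markov give

$$\mathbb P(\Omega,\ \mathbf x_i\notin\mathbb V\mid\mathbf x_1,\mathbf x_i)\le Ct^{-q}\qquad\text{for }\mathbf x_i\in\mathcal B_s. \tag{8}$$

The number of $\mathbf x_2,\ldots,\mathbf x_n$ in $\mathcal B_s$ is binomial with mean $\nu\ge c(K/\sqrt t)^d\ge ct^{d/2}$. By Chernoff's bound, it is at least $\nu/2$ except with probability $e^{-\nu/8}\le Ct^{-q}$. By (8) and Markov's inequality, on $\Omega$ at most $\nu/4$ of these points lie outside $\mathbb V$, except with probability $Ct^{-q}$. This leaves $|\mathbb W|\ge\nu/4\ge(K/t)^d$ when $t_0$ is large.

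For (iii), write $r=tb$. Round the unit normal of a slab to accuracy $\eta$ and its offset to accuracy $\eta r$. Its intersection with $\mathcal B_r$ then lies in one of $C\eta^{-d}$ fixed sets, each of volume at most $C\eta r^d$. If (iii) fails, one of these sets contains $k-1$ of the points $\mathbf x_2,\ldots,\mathbf x_n$. Since $nr^d=(tK)^d$ and $k-1\ge(K/t)^d/8$, the probability is at most

$$C\eta^{-d}\Big(\frac{C\eta nr^d}{k-1}\Big)^{k-1}\le Ct^{2d(d+1)}(Ct^{-2})^{k-1}\le Ct^{2d(d+1)+1-k_0}=Ct^{-q}.$$

**Step 4: The bound on $\Lambda$.** Suppose that $|\mathbb W|\ge4k_0$ and (i)–(iii) hold. Let $g(\mathbf x)=1+\boldsymbol\beta^{\mathsf T}\mathbf x$. If $|g|\le\eta$ somewhere in $\mathcal B_{tb}$, then $\|\boldsymbol\beta\|\ge1/(2tb)$, so $\{|g|\le\eta\}$ is a slab of half-width at most $2\eta tb$. In every case, therefore, at most $k-1\le|\mathbb W|/4$ points of $\mathbb W$ have $|g|\le\eta$. By (5), the $\lceil|\mathbb W|/2\rceil$ points of $\mathbb W$ nearest to $\mathbf 0$ have weight at least $e^{-2}$. Hence (4) gives

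$$\Lambda\le\frac{4e^2}{\eta^2|\mathbb W|}\le4e^2t^{5d+4}K^{-d}.$$

Since $q>2(5d+4)$, integrating the tail bound of Step 3 yields

$$E_1\big(\Lambda^21_{\{|\mathbb W|\ge4k_0\}}\big)\le CK^{-2d}.$$

It remains to consider $\Omega\cap\{|\mathbb W|<4k_0\}$. This event has probability at most $CK^{-q}$, by (ii) with $t=K(4k_0)^{-1/d}$; the bound is trivial if this $t$ is below $t_0$. On this event, (6) gives $\Lambda\le e^{4k_0}$ outside $F$ and $\Lambda\le e^{4k_0+J}$ on $F$. By (7) and $K^d\le\delta^dn$,

$$E_1\big(\Lambda^21_{\{|\mathbb W|<4k_0\}}\big)\le CK^{-q}+Ce^{-c_0n/4}\le CK^{-2d}.\qquad∎$$

## Appendix D. Proof of Theorem 1

Each open orthant has positive probability, and $\Omega$ occurs once every orthant contains a feature point. Thus $\mathbb P(\Omega)\to1$.

Let $b=Kh$ and $\psi(\mathbf x)=E(D_1^2\mid\mathbf x_1=\mathbf x)^{1/2}$. For $\|\mathbf x\|\le\delta$, the inequality $D_1\le M(\mathbf x_1)1_{\{\mathbf x_1\in\mathbb V\}}$ and Lemma 2(b) give

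$$\psi(\mathbf x)\le C\,\mathbb P(\mathbf x_1\in\mathbb V\mid\mathbf x_1=\mathbf x)^{1/4}\le C. \tag{9}$$

For any measurable $\phi$, Lemmas 1 and 3, symmetry and Cauchy–Schwarz give

$$E\Big[1_\Omega\Big\{\sum_i\ell_i\phi(\mathbf x_i)\Big\}^2\Big]\le nE\{\phi(\mathbf x_1)^2E_1(\Lambda D_1)\}\le Cb^{-d}\int\psi\phi^2f. \tag{10}$$

(a) For large $n$ we have $K=L$, and $b=Lh\to0$. We claim that

$$\psi(\mathbf x)\le Ce^{-c\|\mathbf x\|/b}+n^{-2}. \tag{11}$$

For $\|\mathbf x\|<2C_0b$ this follows from (9). Otherwise apply Lemma 2(a) with $k=L+1$ and $r=\min(\|\mathbf x\|,\delta)$, which gives $\mathbb P(\mathbf x_1\in\mathbb V\mid\mathbf x_1=\mathbf x)\le e^{-cr/h}$. Then use (9) if $\|\mathbf x\|\le\delta$, and $D_1\le n^d$ if $\|\mathbf x\|>\delta$.

By (11), $E\max_iD_i^2\le n\int\psi^2f\le CL^d$. Lemmas 1 and 3 and Cauchy–Schwarz therefore give $E(1_\Omega\sum_i\ell_i^2)\le CL^{-d/2}$.

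Now take $\phi=\mu-\mu(\mathbf 0)$. Given the features, the mean squared error is $\sigma^2\sum_i\ell_i^2+\{\sum_i\ell_i\phi(\mathbf x_i)\}^2$. Splitting the integral in (10) at any radius $\theta>0$ and using (11), we obtain

$$R_n(\mathbf 0)\le C\sigma^2L^{-d/2}+C\sup_{\mathcal B_\theta}\phi^2+C\big(b^{-d}e^{-c\theta/b}+n^{-1}\big)\int\phi^2f.$$

Letting $n\to\infty$ and then $\theta\to0$ proves (a).

(b) Along a subsequence, $b\ge b_0>0$. Take a smooth $\mu$ supported in $\mathcal B_\theta$, where $\theta\le\delta$, with $0\le\mu\le1$ and $\mu(\mathbf 0)=1$. By Jensen's inequality, (9), and (10) with $\phi=\mu$,

$$\big[E\{\hat\mu(\mathbf 0)\mid\Omega\}\big]^2\le Cb_0^{-d}\theta^d.$$

For a small fixed $\theta$ this is at most $1/4$. The bias is then at least $1/2$ in absolute value, so $R_n(\mathbf 0)\ge1/4$ along the subsequence. ∎

## Appendix E. Proof of Proposition 1

(a) On $\Omega$, every feature point belongs to $\mathbb V$, and $D_i=2$ except at the two extreme points. Also $m\to1$. Apply the law of large numbers, uniformly over $m\in[1/2,2]$, to the normal equations. With $X$ standard normal, $E(Xe^{-X^2})=0$, and so

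$$\hat\mu(0)\to\frac{E(e^{-X^2}\cos X)}{Ee^{-X^2}}=e^{-1/6}.$$

(b) Suppose $x_1,\ldots,x_{n-1}\in[-2,-1]$ and $x_n=t\ge2$. Then $\mathbb V$ contains $x_n$ and at least one other point, and all nonzero weights lie in $[e^{-n},2]$. Hence

$$\ell_n=\frac{w_n\sum_iw_ix_i(x_i-t)}{(\sum_iw_i)(\sum_iw_ix_i^2)-(\sum_iw_ix_i)^2}\ge\frac{e^{-2n}}{4n^2t}.$$

By Lemma 1 and (6), $\sum_i\ell_i^2\le2e^n$. The conditional bias is therefore at least $c_ne^{t^2}/t-C_n$, with positive constants depending only on $n$. This is not square integrable against the normal density on $[2,\infty)$.

(c) Call a planar configuration *$\varepsilon$-special* if two conditions hold. The closed unit disc contains exactly one feature point $\mathbf p$, with $\|\mathbf p\|\le3/4$. Every point of the annulus $\{1<\|\mathbf x\|<2\}$ is within $\varepsilon$ of a feature point. For small $\varepsilon$ this implies $\Omega$. We first show that for each $L$ there is an $\varepsilon_L>0$ such that every $\varepsilon_L$-special configuration has $\sum_i\ell_i^2\ge1/4$.

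Fix $L$ and let $\varepsilon\to0$. Consider circumscribed discs of Delaunay triangles meeting $\mathcal B_{3/2}$, with radii bounded away from zero. Any subsequential limit is an open disc or half-plane that avoids the annulus and whose closure meets $\{\|\mathbf x\|\le3/2\}$. It therefore lies in the unit disc. It cannot equal the unit disc, since the discs exclude $\mathbf p$. So its closure contains at most one point of norm at least $1$.

It follows that in every Delaunay triangle meeting $\mathcal B_{3/2}$, the vertices other than $\mathbf p$ are within $o(1)$ of each other, uniformly. For $\mathcal S(\mathbf 0)$, whose circumradius is at least $1/2$, they are within $o(1)$ of some unit vector $\mathbf u$. Neighboring triangles share a vertex other than $\mathbf p$. By induction over the $L$ layers, all of $\mathbb V\setminus\{\mathbf p\}$ is within $o(1)$ of $\mathbf u$. Lemma 1 gives $\sum_i\ell_i(\mathbf u-\mathbf x_i)=\mathbf u$, and $N$ is bounded in terms of $L$. Thus

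$$1\le\sum_i\ell_i^2\sum_{\mathbf x_i\in\mathbb V}\|\mathbf u-\mathbf x_i\|^2\le\{(7/4)^2+o(1)\}\sum_i\ell_i^2,$$

which proves the claim.

Now let $f=a_j$ on $\{2^{-j-1}<\|\mathbf x\|\le2^{-j}\}$ for $j\ge0$, where $a_0=1/10$ and $a_j=4^j/n_j$ for $j\ge1$. The integers $n_j$ are chosen successively, large enough that the $a_j$ decrease. Set $f(\mathbf 0)=1$, and spread the remaining mass outside the unit disc with a bounded positive density.

Take $n=n_j$ and magnify the plane by $2^j$, which does not change the $\ell_i$. The expected number of points per unit area is then $1$ on $\{1/2<\|\mathbf x\|\le1\}$, at most $1$ inside it, and $a_{j-1}/a_j$ on $\{1<\|\mathbf x\|<2\}$. The first condition of a special configuration has probability at least

$$\frac{5\pi}{16}\Big(1-\frac\pi{n_j}\Big)^{n_j-1},$$

which exceeds $1/25$ for large $n_j$. The second condition, with $\varepsilon=\varepsilon_j$, has probability tending to one as $n_j\to\infty$ with $a_{j-1}$ fixed. We may therefore choose $n_j$ so that the sample is $\varepsilon_j$-special with probability at least $1/50$.

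Put $L=j$ for $n_j\le n<n_{j+1}$. Since $n_j\ge4^j$, we have $L\to\infty$ and $L=O(\log n)$, while $R_{n_j}(\mathbf 0)\ge\sigma^2/200$ for every $j$. ∎
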